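# The Exact Worst Case of Information Relaxation Sampling against Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information Relaxation Sampling (IRS) modifies Budgeted Thompson Sampling (BTS) so that it uses the remaining budget. Jeong & Min (2024) prove that the resulting performance bounds improve monotonically, and leave open whether the policies do. We show that they do not, and that iterating the relaxation repairs this only when it solves the problem exactly. With $B$ unit-cost pulls, the worst-case ratio of the reward of BTS to that of the $k$-times iterated IRS policy is exactly $B(B+1)/(k(k+1))$, for every $k\le B$. For IRS.FH, IRS.V-Zero and IRS.V-EMax it is exactly $B(B+1)/2$. The failure also occurs with conjugate priors. In a $K$-armed Gaussian bandit the proposed order can be entirely reversed, with a regret ratio of $(\log K)^{1-o(1)}$. With unequal costs, two Beta-Bernoulli arms suffice for a loss that is nearly linear in the budget.

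## 1 Introduction

Thompson Sampling (Thompson, 1933) plays the arm that is best for parameters drawn from the posterior. Its budgeted version, BTS (Xia et al., 2015), ranks arms by sampled reward per unit cost and ignores how much budget is left. IRS is designed to use that information. It was introduced by Min et al. (2019), building on the duality theory of Brown et al. (2010), and extended to budgeted bandits by Jeong & Min (2024).

Each IRS policy comes with an upper bound $W$ on the optimal value $V^\star$. Jeong & Min prove that $W^{\rm BTS}\ge W^{\rm IRS.FH}\ge W^{\rm IRS.V\text{-}Zero}\ge V^\star$, and argue that a tighter bound should bring a better policy. All their experiments satisfy
$$V(\pi^{\rm BTS})\le V(\pi^{\rm IRS.FH})\le V(\pi^{\rm IRS.V\text{-}Zero}),\tag{1}$$
and they leave its proof open. We show that both inequalities fail, and we measure the failure in three ways.

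First, we determine the exact worst case for unit costs. The result covers a hierarchy $\pi_1,\dots,\pi_B$ in which each bound generates the next penalty. The policy $\pi_1$ is IRS.V-Zero or IRS.V-EMax, and $\pi_B$ is Bayes-optimal. We prove that $\pi_k$ always earns a fraction $k(k+1)/(B(B+1))$ of the optimum. We then construct one instance on which every $\pi_k$ earns essentially this fraction while BTS is essentially optimal.

Second, we reverse the whole chain (1) in a Gaussian bandit whose number of arms need not grow with the budget.

Finally, we show that with unequal costs IRS.FH and IRS.V-Zero can fall $\Omega(B/\log^3B)$ below BTS on two Beta-Bernoulli arms.

The iteration of bounds is due to Chen et al. (2020), who prove that it converges monotonically in about as many rounds as there are periods. Over-exploration with many arms is a known phenomenon (Bayati et al., 2020), and our first two examples induce it in IRS while sparing BTS. The closest negative result we know is in *Implicit Thompson Sampling via Imagined Rewards* (arXiv:2612.44909, Appendix A.3), where a rule that imagines a fixed number of future rewards has linear regret. That rule looks less far ahead than the horizon allows, whereas the policies studied here simulate the entire remaining budget. Sellke & Valiant (2026) compare Thompson Sampling with optimal policies instance by instance, counting mistakes rather than reward.

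## 2 Problem Formulation and Preliminaries

**Rewards and costs.** There are $K$ arms and a budget $B$. Arm $a$ has a cost $c_a\in\mathbb N$ and a parameter $\theta_a$ drawn from a known prior. Given $\theta_a$, its rewards are i.i.d. with mean $\mu_a$. Arms are independent. Rewards are integrable and, except in the Gaussian model of Theorem 2, nonnegative.

**Beliefs and futures.** Let $\hat\mu_{a,i}$ be the posterior mean of $\mu_a$ after its first $i$ rewards. A *state* $(n,y)$ consists of the remaining budget $n$ and the vector $y$ of current posteriors. We write $y_0$ for the prior and $\hat\mu_a(y)$ for the posterior mean under $y$. A *future* $\omega$ lists the upcoming rewards of every arm, in the order in which that arm would deliver them.

**Performance and regret.** $V(\pi)$ is the expected total reward of policy $\pi$, and $V^\star(n,y)$ is its supremum from state $(n,y)$. The conventional benchmark is $W^{\rm BTS}(n,y)\triangleq n\,\mathbb E_y[\max_a\mu_a/c_a]$, and ${\rm Regret}(\pi)\triangleq W^{\rm BTS}-V(\pi)$. Omitted arguments are $(B,y_0)$.

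## 3 Algorithms

### 3.1 BTS, IRS.FH and IRS.V-Zero

In state $(n,y)$, each policy draws fresh parameters and a fresh future from the posterior. It stops if its chosen arm is unaffordable. Let $\tilde\mu_{a,i}$ be the posterior mean of arm $a$ after $i$ further sampled rewards.

- **BTS** maximizes the sampled value of $\mu_a/c_a$.
- **IRS.FH** maximizes $\tilde\mu_{a,\lfloor n/c_a\rfloor-1}/c_a$.
- **IRS.V-Zero** maximizes $\sum_a\sum_{i=0}^{n_a-1}\tilde\mu_{a,i}$ over integer allocations with $\sum_ac_an_a\le n$, and plays an arm with the largest $n_a$.

For IRS.FH we follow the text of Jeong & Min. Their pseudo-code draws one more reward, and all our counterexamples survive that change.

### 3.2 Generalization

Suppose all costs are one, and let $U$ be a function of the state with $U(0,\cdot)=0$. Under the penalty generated by $U$, a pull of arm $a$ that moves the state from $(n,y)$ to $(n-1,y^+)$ has payoff
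$$\hat\mu_a(y)+\mathbb E[U(n-1,Y^+)\mid y,a]-U(n-1,y^+),\tag{2}$$
where $Y^+$ is the random next belief. The *inner value* $J^U(n,y,\omega)$ is the largest total payoff of a sequence of $n$ pulls in the future $\omega$.

Starting from either $U_0=0$ or $U_0=W^{\rm BTS}$, define
$$U_k(n,y)\triangleq\mathbb E_y\big[J^{U_{k-1}}(n,y,\omega)\big].$$
The policy $\pi_k$ samples a future and plays the first pull of a sequence attaining $J^{U_{k-1}}$. Ties may be broken arbitrarily.

For $U_0=0$ the order of the pulls is irrelevant, and IRS.V-Zero is a version of $\pi_1$. For $U_0=W^{\rm BTS}$, the policy $\pi_1$ is IRS.V-EMax. In both cases $U_1\ge U_2\ge\dots\ge U_B=V^\star$ (Appendix A).

## 4 Analysis

**Theorem 1 (Exact worst case).** *Let all costs be one and let $B\ge2$. The following hold for both choices of $U_0$ and all tie-breaking rules.*

*(i) In every instance, for $1\le k\le B$,*
$$V(\pi_k)\ge\frac{k(k+1)}{B(B+1)}V^\star,\qquad V(\pi^{\rm IRS.FH})\ge\frac{2}{B(B+1)}V^\star.$$

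*(ii) For every $\varepsilon\in(0,1)$ there is a Bernoulli instance, with priors on at most three points, in which $V(\pi^{\rm BTS})\ge(1-\varepsilon)V^\star>0$ and, for all $1\le k\le B$,*
$$V(\pi_k)\le(1+\varepsilon)\frac{k(k+1)}{B(B+1)}V^\star,\qquad V(\pi^{\rm IRS.FH})\le(1+\varepsilon)\frac{2}{B(B+1)}V^\star.$$
*In this instance $U_k\ge V^\star/\varepsilon$ for all $1\le k<B$. If rewards may take three values in $[0,1]$, the number of arms can be polynomial in $B$ and $1/\varepsilon$.*

Consequently, over all unit-cost instances with $V^\star>0$,
$$\sup\frac{V(\pi^{\rm BTS})}{V(\pi_k)}=\frac{B(B+1)}{k(k+1)}.$$
The only member of the hierarchy that never loses to BTS is therefore the Bayes-optimal policy. The theorem also shows that the iteration of Chen et al. can be off by an arbitrary factor one round before it becomes exact.

The proof is in Appendix B. Part (i) rests on a sharp growth law: $V^\star(n,y)/(n(n+1))$ is nonincreasing in $n$. Part (ii) uses many nearly worthless *decoys*, one of which almost always looks good in the sampled future. The valuable arms have a slightly higher possible mean that hardly ever shows in $B$ rewards. BTS samples this mean and so ignores the decoys. IRS does not see it, and each round of the iteration cancels only one pull's worth of the decoy's apparent gain.

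The next two results concern the standard conjugate models.

**Theorem 2 (Complete reversal for Gaussian arms).** *For all sufficiently large $K$ and all $B\ge K$, there is a $K$-armed instance with unit costs, Gaussian priors and unit-variance Gaussian rewards in which*
$$\begin{aligned}{\rm Regret}(\pi^{\rm BTS})&\le\sqrt B\,(\log\log K)^6,\\ {\rm Regret}(\pi^{\rm IRS.FH})&=(2+o(1))\sqrt B\,\frac{\log K}{\log\log K},\\ {\rm Regret}(\pi^{\rm IRS.V\text{-}Zero})&=(4+o(1))\sqrt B\,\frac{\log K}{\log\log K}.\end{aligned}$$
*Here $o(1)\to0$ as $K\to\infty$, uniformly in $B$.*

The proof is in Appendix C. The usual argument for IRS is that a finite sampled future reduces the sampling noise, and with it the exploration. However, the reduction is proportionally largest for the arms that are already well known. These arms then lose the comparison with poorly known arms, and IRS explores *more* than BTS.

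**Theorem 3 (Two arms with unequal costs).** *Let $B=Nc$ with integers $N\ge2$ and $c$. Let $H\triangleq\sum_{i=1}^B1/i$, and suppose $NH^2/c\le\eta\le1/4$. There is a Beta-Bernoulli instance with costs $(1,c)$ and priors ${\rm Beta}(\alpha_a,1-\alpha_a)$ in which*
$$V(\pi^{\rm BTS})\ge10^{-4}\,\frac{\eta B}{NH^3},\qquad\max\big\{V(\pi^{\rm IRS.FH}),V(\pi^{\rm IRS.V\text{-}Zero})\big\}\le3\eta\cdot\frac{\eta B}{NH^3}.$$

The proof is in Appendix D. Here IRS explores too little. For fixed $N$, a small constant $\eta$ gives a loss of $\Omega(B/\log^3B)$, and the smallest permitted $\eta$ gives a ratio of $\Omega(B/\log^2B)$.

**Remark 1.** This instance meets the hypotheses of Theorem 2 of Jeong & Min, which would bound the loss by $O(\sqrt{B\log B})$. Their guarantees for these two policies therefore need a restriction on the costs. Their proof applies probability matching to the arm that consumes a given unit of budget, but that arm is biased toward expensive ones.

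## 5 Conclusion

The monotonicity of the IRS bounds does not extend to the IRS policies. On a single instance, performance can drop from nearly optimal under BTS to the lowest possible level after one refinement, and then recover only quadratically in the number of refinements.

Our instances depend on the budget. The first has very small mean rewards, and the second needs a very large constant $K$. They do not conflict with the gains observed in experiments, but they show that any proof of (1) must restrict the instances further than conjugacy does. We have not analyzed IRS.INDEX or random costs.

## References

- M. Bayati, N. Hamidi, R. Johari, K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.
- D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
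- N. Chen, X. Ma, Y. Liu, W. Yu. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295, 2020.
- S. Guha, K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
- Implicit Thompson sampling via imagined rewards. arXiv:2612.44909.
- W. Jeong, S. Min. Improving Thompson sampling via information relaxation for budgeted multi-armed bandits. arXiv:2408.15535, 2024.
- S. Min, C. Maglaras, C. Moallemi. Thompson sampling with information relaxation penalties. arXiv:1902.04251, 2019.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
- W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
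- Y. Xia et al. Thompson sampling for budgeted multi-armed bandits. arXiv:1505.00146, 2015.

## A The Iterated Relaxation

The following is essentially Proposition 3.2 and Theorem 3.3 of Chen et al. (2020). We include the short proof.

**Lemma 1.** *For $k\ge1$ we have $U_k\ge U_{k+1}\ge V^\star$. In states with $n\le k$, we have $U_k=V^\star$ and $\pi_k$ acts optimally. If rewards lie in $[0,1]$, then $0\le U_k(n,y)\le n$ for all $k\ge0$.*

*Proof.* Call $U(n,y)-\hat\mu_a(y)-\mathbb E[U(n-1,Y^+)\mid y,a]$ the *slack* of a pull. By telescoping, the total payoff of a sequence is $U(n,y)$ minus the sum of its slacks. So if all slacks are nonnegative, then $J^U\le U$, and also $U\ge V^\star$ by induction on $n$.

Each $U_k$ with $k\ge1$ has nonnegative slacks, as one sees by fixing the first pull in its inner problem and taking expectations. This gives the first claim. The function $W^{\rm BTS}$ also has nonnegative slacks. Hence $U_1\le n$ for either $U_0$ when rewards lie in $[0,1]$, which gives the last claim.

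Suppose $U_{k-1}=V^\star$ for budgets up to $k-1$. For $n\le k$, the payoffs (2) are then those generated by $V^\star$, whose slacks are nonnegative and vanish exactly at optimal actions. Thus the inner value equals $V^\star(n,y)$ in every future, and every maximizer starts with an optimal action. Induction on $k$ completes the proof. ∎

## B Proof of Theorem 1

### B.1 Proof of part (i)

The next lemma is in the spirit of the single-arm decompositions of Guha & Munagala (2013), but we need the exact constant.

**Lemma 2 (Quadratic growth).** *For $n\ge2$, $(n+1)V^\star(n-1,y)\ge(n-1)V^\star(n,y)$.*

*Proof.* Fix a policy $\pi$ for $n$ pulls, and number the arms in the order in which it first plays them. For $1\le j\le n+1$, let $N_j$ be the number of pulls of the $j$-th arm and let $\mu_{(j)}$ be its mean. Both are zero if there is no such arm. Let $L$ be the number of the arm played last, and let $S\triangleq\sum_jN_j\mu_{(j)}$, so that $V(\pi)=\mathbb E[S]$.

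Define a policy $\pi^j$ for $n-1$ pulls. It runs $\pi$. When $\pi$ first requests its $j$-th arm, $\pi^j$ draws a private parameter from that arm's belief. It answers all requests for this arm with simulated rewards, at no cost, and executes all other requests.

The arm is untouched at that moment, and arms are independent. So the simulated run, with the private parameter substituted, has the law of a true run of $\pi$.

If $N_j=0$, then $\pi^j$ misses only the last pull. If $N_j\ge1$, it has $N_j-1$ pulls left when $\pi$ ends. It spends them on arm $L$ if $L\ne j$, and arbitrarily otherwise. In all cases the sum of the means it collects is at least
$$S-N_j\mu_{(j)}+(N_j-1)\mu_{(L)}\mathbf 1\{L\ne j\}.$$
Now sum over $j=1,\dots,n+1$. Since $\sum_{j\ne L}(N_j-1)=(n-N_L)-n=-N_L$, the total is
$$nS-N_L\mu_{(L)}\ge(n-1)S.$$
Taking expectations gives $\sum_jV(\pi^j)\ge(n-1)V(\pi)$. ∎

Let $y'$ be the belief of $\pi_k$ when $k$ pulls remain. By Lemma 1 and nonnegativity, $V(\pi_k)\ge\mathbb E[V^\star(k,y')]$. This is at least $V^\star(k,y_0)$, because a policy may ignore the earlier observations. Iterating Lemma 2 gives the bound for $\pi_k$. IRS.FH is greedy on its last pull, so the case $k=1$ applies to it as well. ∎

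### B.2 The instance

Let $0<\delta\le1/(8B^3)$, and set
$$C\triangleq(3B)^B,\qquad M\triangleq B+\Big\lceil\frac{\log(C/\delta)}{\delta^2}\Big\rceil,\qquad h\triangleq\frac1{2BCM}.$$
Choose $\rho\in\{h,1\}$. There are two kinds of arms.

- There are $M$ *prospects*. Each is Bernoulli, with mean $1$ with probability $\delta h$, mean $2h$ with probability $\delta^2$, and mean $0$ otherwise. Its prior mean is $m\triangleq\delta h(1+2\delta)\le2\delta h\le\delta^2$.
- There are $B+\lceil\log(C/\delta)/(\rho\delta^2)\rceil$ *decoys*. Each is *active* with probability $\delta^2$. An active decoy returns $h/\rho$ with probability $\rho$ and $0$ otherwise, so its mean is $h$. An inactive decoy always returns $0$. The prior mean is $\delta^2h\le\delta m$.

The choice $\rho=h$ gives Bernoulli rewards. The choice $\rho=1$ gives rewards in $\{0,h,1\}$ and a number of arms polynomial in $B$ and $1/\delta$.

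We say that a pull *pays* if its reward is nonzero. A state $(n,y)$ is *quiet* if $y$ can result from at most $B-n$ pulls in which no prospect paid. Let $f(y)=1$ if some decoy has paid, and $f(y)=0$ otherwise.

A future is *typical* if no prospect pays in its next $n$ pulls and some unplayed decoy pays on its first pull. From a quiet state, the first condition fails with probability at most $MBm\le\delta/C$. The second fails with probability at most $\delta/C$, by the choice of the number of decoys. Hence
$$\mathbb P_y(\omega\text{ is not typical})\le2\delta/C.\tag{3}$$

### B.3 The inner problems

Let $e_j\triangleq3\delta B^2(j+1)$.

**Lemma 3.** *Let $0\le j\le B-2$ and $n\le B$.*

*(a) If $y$ and $y'$ agree on the prospects, then $|U_j(n,y)-U_j(n,y')|\le(3B)^{j+1}h$.*

*(b) If, in addition, both states are quiet and $f(y)=1$, then*
$$\big|U_j(n,y)-U_j(n,y')-h\min(j,n)(1-f(y'))\big|\le e_jh.$$

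*(c) Let $(n,y)$ be quiet, with $f(y)=0$ and $n\ge j+2$. In a typical future, every sequence attaining $J^{U_j}$ starts with a decoy. Moreover, $U_{j+1}(n,y)\ge h/2$.*

*Proof.* For $U_0=0$, claims (a) and (b) are trivial. For $U_0=W^{\rm BTS}$, give the prospects the same parameters under $y$ and $y'$. The two values of $\max_a\mu_a$ then differ by at most $h$, which proves (a). They coincide if some prospect has mean at least $2h$. In a quiet state this fails with probability at most $\delta/C$, which proves (b).

We now assume (a) and (b) for $j$. We deduce (c) for $j$, and (a) and (b) for $j+1$. Write $J=J^{U_j}$, $\gamma\triangleq2\delta B$ and $e\triangleq e_j+B\gamma$. Note that $e+4\delta\le e_{j+1}\le3/8$.

*Step 1: a crude comparison.* Couple futures $\omega,\omega'$ from $y,y'$ so that the prospects have the same rewards. Along any fixed sequence of pulls, the two beliefs keep agreeing on the prospects.

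By (a), the two payoffs of a prospect pull differ by at most $2(3B)^{j+1}h$. For a decoy pull, the posterior means differ by at most $h$. The remaining part of (2) is at most $(3B)^{j+1}h$ in absolute value on each side, again by (a). Summing over the pulls and maximizing gives
$$|J(n,y,\omega)-J(n,y',\omega')|\le(3B)^{j+2}h\le Ch.\tag{4}$$
This proves (a) for $j+1$.

*Step 2: single pulls from a quiet state $(r,y)$.* There are three cases.

- A prospect has posterior mean, and hence paying probability, at most $m$. Also $0\le U_j(r-1,\cdot)\le r-1$. So if the prospect does not pay, its payoff has absolute value at most $mB\le\gamma h$.
- A decoy that has already paid is known to be active. Its payoff is exactly $h$.
- Any other decoy has posterior mean $\hat\mu\le\delta^2h$ and pays with probability $p\le\delta^2$. Let $d$ be the value of $U_j(r-1,\cdot)$ after a payment minus its value after no payment. By (b), $d$ is within $e_jh$ of $h\min(j,r-1)(1-f(y))$, so $|d|\le(B-1)h$. Without a payment the payoff is $\hat\mu+pd$, which has absolute value at most $\gamma h$. With a payment it is $\hat\mu+pd-d$, which is within $(e_j+\gamma)h$ of $-h\min(j,r-1)(1-f(y))$.

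*Step 3: inner values from a quiet state $(n,y)$.* Suppose no prospect pays in its next $n$ pulls, so that every visited state is quiet. Once $f=1$, Step 2 shows that no payoff exceeds $h$, and replaying the active decoy attains $h$. Therefore
$$J(n,y,\omega)=nh\quad\text{if }f(y)=1.\tag{5}$$

Now let $f(y)=0$. For a given sequence, let $r$ be the remaining budget just before the first decoy payment, with $r=0$ if there is none. We add the estimates of Step 2, using $(r-1)-\min(j,r-1)=(r-1-j)^+$. The total payoff is at most
$$h\big((r-1-j)^++e\big).\tag{6}$$
In the other direction, in any future, a sequence that plays one decoy throughout has total payoff at least
$$h\big((r-1-j)^+-e\big).\tag{7}$$
In a typical future some such sequence has $r=n$. Thus
$$\big|J(n,y,\omega)-h(n-1-j)^+\big|\le eh.\tag{8}$$

Let $n\ge j+2$. By (6), a sequence with $r<n$ earns at most $h(n-2-j+e)$, which is less than $h(n-1-j-e)$. So in a typical future every maximizer starts with a decoy. By (3) and (7), $U_{j+1}(n,y)\ge h(1-2\delta/C-e)\ge h/2$. This proves (c).

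*Step 4: the refined comparison.* Take $y,y'$ as in (b), with the coupling of Step 1. If $\omega'$ is typical, then by (5) and (8) the difference $J(n,y,\omega)-J(n,y',\omega')$ is within $eh$ of $h\min(j+1,n)(1-f(y'))$. Otherwise it is within $2Ch$ of this value, by (4). By (3), the expected error is at most $(e+4\delta)h\le e_{j+1}h$. This proves (b) for $j+1$. ∎

### B.4 Proof of part (ii)

**An upper bound for every policy.** Let $A_t$ be the arm played at time $t$. The event that arm $a$ is first played at time $t$ is independent of $\mu_a$, and on this event the arm receives at most $B-t+1$ pulls. Hence
$$V(\pi)\le\sum_{t=1}^B(B-t+1)\,\mathbb E[\hat\mu_{A_t,0}].\tag{9}$$
In particular, $V^\star\le m\binom{B+1}2$.

**The IRS policies.** As long as nothing has paid, the next pull pays with probability at most $\delta^2$. So at any given time, the state is quiet with $f=0$ except with probability $B\delta^2$.

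For $t\le B-k$, apply (3) and Lemma 3(c) with $j=k-1$. They show that $\pi_k$ plays a prospect at time $t$ with probability at most $B\delta^2+2\delta/C\le\delta$. For these times $\mathbb E[\hat\mu_{A_t,0}]\le2\delta m$, and (9) gives
$$V(\pi_k)\le m\Big[\binom{k+1}2+2\delta B^2\Big].$$
The same bound with $k=1$ holds for IRS.FH. Indeed, for $n\ge2$ and a typical future, some decoy scores $h$ while every prospect scores at most $m<h$.

**BTS.** Suppose BTS has so far played only prospects and none has paid. Some unplayed prospect has sampled mean at least $2h$, except with probability $\delta/C$. All played prospects have sampled mean $0$, except with probability $B\delta^2$. So BTS chooses an unplayed prospect with probability at least $1-\delta$. Independently of this choice, that prospect has mean $1$ with probability $\delta h$, and mean $0$ with probability at least $1-\delta$.

Suppose next that this prospect has paid on every pull, and no other arm has paid. Its posterior probability of mean $1$ is at least $\delta h/m\ge1-2\delta$. Some other arm has sampled mean $1$ with probability at most $M\delta h\le\delta$. So BTS replays it with probability at least $1-3\delta$.

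Let $E_t$ be the event that BTS plays $t-1$ distinct prospects of mean $0$, and then one prospect of mean $1$ until the end. These events are disjoint, $\mathbb P(E_t)\ge(1-3\delta)^B\delta h$, and the reward on $E_t$ is $B-t+1$. Therefore
$$V^\star\ge V(\pi^{\rm BTS})\ge\frac{(1-3\delta)^B}{1+2\delta}\,m\binom{B+1}2.$$

Finally, Lemma 3(c) gives $U_k\ge h/2\ge V^\star/(4\delta B^2)$ for $1\le k<B$. Taking $\delta=\varepsilon/(100B^3)$ proves all the claims. ∎

## C Proof of Theorem 2

### C.1 The instance

Let $\bar\Phi$ be the standard normal tail. Define $z$ by $\bar\Phi(z)=1/K$, and let $\ell\triangleq\log z$. Set
$$\nu_1\triangleq\frac{\ell^2B}{z^2},\quad\nu_0\triangleq\frac{\ell B}{\sqrt2},\quad\Delta\triangleq\frac z{\sqrt{\nu_1}}=\frac{z^2}{\ell\sqrt B},\quad x\triangleq\frac{\ell^5}{\sqrt B},\quad u\triangleq\frac x\ell.$$
There are $K_0\triangleq\lceil e^{\ell^{12}/2}\rceil$ *old* arms with prior $\mathcal N(\Delta-x,1/\nu_0)$. The other arms are *new*, with prior $\mathcal N(0,1/\nu_1)$.

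For large $K$ we have $K_0\le K/2$, $\nu_0\ge\nu_1\ge1$ and $x=o(\Delta)$. Since $z^2\sim2\log K$,
$$B\Delta=(4+o(1))\sqrt B\,\log K/\log\log K.$$
All estimates below are uniform in $B\ge K$.

The inequality $\bar\Phi(s+w)\le e^{-sw}\bar\Phi(s)$, valid for $s,w\ge0$, gives
$$\mathbb P(\mu_a>\Delta+v)\le e^{-v\ell\sqrt B}/K\qquad(a\text{ new},\ v\ge0).\tag{10}$$

Let $D_0$ and $D_1$ be the largest distances between current and prior mean among the old and the new arms, respectively. A pull of an arm with prior precision $\nu$ raises the expected sum of these squared distances by at most $1/\nu^2$. So under any policy, at any time,
$$\|D_0\|_2\le\sqrt B/\nu_0=o(x),\qquad\|D_1\|_2\le\sqrt B/\nu_1=\Delta/\ell.\tag{11}$$
It follows that
$$V(\pi)=(\Delta-x)\,\mathbb E[\text{number of pulls of old arms}]+O(B\Delta/\ell).\tag{12}$$

### C.2 BTS

Integrating (10), and using the standard bound on the maximum of the old arms' means, we get
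$$\Delta-x\le\frac{W^{\rm BTS}}B\le\Delta+\frac1{\ell\sqrt B}+\sqrt{\frac{2\log(K_0+1)}{\nu_0}}=\Delta+O\Big(\frac{\ell^{5.5}}{\sqrt B}\Big).\tag{13}$$

By probability matching (Russo & Van Roy, 2014), at each time BTS plays a new arm with the probability $p$ that the best arm is new. Comparing both groups with the level $\Delta+x$ gives
$$p\le e^{-\ell^6}+\exp\big(-K_0\bar\Phi(2x\sqrt{\nu_0})\big)\le2e^{-\ell^6},$$
because $x^2\nu_0=O(\ell^{11})$.

By (11) and Cauchy–Schwarz, each pull has expected reward at least
$$(\Delta-x)(1-p)-\|D_0\|_2-\sqrt p\,\|D_1\|_2\ge\Delta-2x.$$
Hence ${\rm Regret}(\pi^{\rm BTS})=O(\ell^{5.5}\sqrt B)$, which proves the first claim.

### C.3 Trajectories of the new arms

**Lemma 4.** *With probability $1-o(1)$, the true sequences $(\hat\mu_{a,i})_{i\ge0}$ of the new arms have the following properties.*

*(a) No entry exceeds $\Delta+u$.*

*(b) After an entry of at least $\Delta-2u$, all later entries of the same sequence exceed $\Delta-5u$.*

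*(c) For some new arm, every block of at least $B/\ell$ consecutive entries with indices below $B$ has average at least $\Delta-2u$.*

*Proof.* Each sequence is distributed as a Brownian motion observed at increasing times in $[0,1/\nu_1]$. By reflection, reaching $\Delta-2u$ and later $\Delta-5u$ is as likely as reaching $\Delta+u$. The latter has probability $2\mathbb P(\mu_a>\Delta+u)$. By (10) and a union bound, (a) and (b) each fail with probability at most $2e^{-\ell^5}$.

Put $w=u\sqrt{\nu_1}=\ell^5/z$. Then $(K-K_0)\bar\Phi(z-w)\ge\frac12e^{(z-w)w}\to\infty$. Together with (10), this shows that the best new arm $a$ has $|\mu_a-\Delta|\le u$ with probability $1-o(1)$.

Condition on all the means, and suppose this event holds. The error $\hat\mu_{a,i}-\mu_a$ equals $-\nu_1\mu_a$ plus a sum of $i$ standard normals, all divided by $\nu_1+i$. Since $\nu_1\Delta=\ell\sqrt B$ and $\log(1+B/\nu_1)=O(\ell)$,
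$$\mathbb E\sum_{i<B}|\hat\mu_{a,i}-\mu_a|\le\sum_{i<B}\frac{2\nu_1\Delta+\sqrt i}{\nu_1+i}=O(\ell^2\sqrt B).$$
By Markov's inequality, the sum is at most $\ell^3\sqrt B=uB/\ell$ with probability $1-O(1/\ell)$. This implies (c). ∎

### C.4 IRS.FH and IRS.V-Zero

Fix a time with remaining budget $n\ge B/\ell$. Given the history, the sampled future has the law of the true future. We may therefore compute the probability of the current decision from the true future, to which Lemma 4 applies.

For an old arm $a$, let $X_{a,i}$ be the change in its posterior mean over its next $i$ rewards. Given the history, these are independent centered Gaussian random walks. For $i\le n$, their step variances lie between $(\nu_0+B)^{-2}$ and $\nu_0^{-2}$, and so equal $(1+o(1))\nu_0^{-2}$.

**IRS.FH.** In probability,
$$\max_{a\text{ old}}X_{a,n-1}=(1+o(1))\frac{\sqrt{2n\log K_0}}{\nu_0}=(1+o(1))\,x\sqrt{2n/B}.$$
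By (11), the best old score is $\Delta+x(\sqrt{2n/B}-1)+o(x)$ with probability $1-o(1)$. By Lemma 4, the best new score lies in $(\Delta-5u,\Delta+u]$, and $u=o(x)$.

So for any fixed $\epsilon>0$, with probability $1-o(1)$, the policy plays an old arm if $n/B\ge\frac12+\epsilon$, and a new arm if $1/\ell\le n/B\le\frac12-\epsilon$. By (12), $V(\pi^{\rm IRS.FH})=(\frac12+o(1))B\Delta$.

**IRS.V-Zero.** Let $Y_a\triangleq\max_{1\le j\le n}\frac1j\sum_{i<j}X_{a,i}$. The $j$-th average has variance at most
$$\frac1{j^2\nu_0^2}\sum_{r<j}r^2\le\sigma^2\triangleq\frac B{3\nu_0^2}.$$
Doob's inequality gives $\mathbb EY_a\le2\sqrt B/\nu_0=o(x)$.

The Borell–TIS inequality states that a maximum of centered jointly Gaussian variables with variances at most $\sigma^2$ exceeds its mean by $v$ with probability at most $e^{-v^2/(2\sigma^2)}$. For $v=0.9x$ this is at most $e^{-0.6\ell^{12}}=o(1/K_0)$. So with probability $1-o(1)$, every positive number of pulls allocated to an old arm has average value at most $\Delta-0.1x+o(x)<\Delta-5u$.

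By Lemma 4(c), an optimal allocation has value at least $n(\Delta-2u)>0$. Some arm in it therefore has average value at least $\Delta-2u$, and this arm must be new. By Lemma 4(b), each further pull of this arm is worth more than $\Delta-5u$. Moving the pulls of any old arm to it would strictly improve the allocation.

Hence, with probability $1-o(1)$, no optimal allocation uses an old arm. By (12), $V(\pi^{\rm IRS.V\text{-}Zero})=o(B\Delta)$.

Since $W^{\rm BTS}=(1+o(1))B\Delta$ by (13), the theorem follows. ∎

## D Proof of Theorem 3

Let $\alpha\triangleq\eta/(NH^2)$ and $\kappa\triangleq2NH$, and take $\alpha_1=\alpha$ and $\alpha_2=\kappa\alpha$. The hypotheses give $\alpha_2H\le1/2$, $c\ge8$ and $B\ge16$.

After $i$ zero rewards, arm $a$ has posterior mean $\alpha_a/(i+1)$. Its first $B$ rewards are therefore all zero with probability at least $1-\alpha_aH$.

### D.1 IRS.FH and IRS.V-Zero

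While arm 1 is unplayed, the remaining budget is $jc$ for some $j\le N$. Every estimate of arm 2 that either policy uses rests on at most $N-1$ rewards, so it is at least $\kappa\alpha/N=2H\alpha$.

Suppose the sampled rewards of arm 1 are all zero. Then IRS.FH scores arm 1 at $\alpha/(jc)$ and arm 2 at no less than $2H\alpha/c$, so it plays arm 2. For IRS.V-Zero, an allocation that uses arm 1 gains at most $H\alpha$ from it and gives up at least one pull of arm 2. The unique optimum is $(0,j)$, so this policy also plays arm 2.

Thus arm 1 is ever played with probability at most $NH\alpha$, and this event is independent of $\mu_1$. The value of either policy is at most
$$NH\alpha\cdot B\alpha+N\kappa\alpha=\alpha B\Big(\frac\eta H+\frac{2NH}c\Big)\le3\eta\,\frac{\alpha B}H.$$

### D.2 BTS

With probability at least $1/2$, the first $N$ rewards of arm 2 are zero. On this event, after its first pull, the posterior of arm 2 is stochastically smaller than ${\rm Beta}(\kappa\alpha,1)$. The prior of arm 1 is stochastically larger than ${\rm Beta}(\alpha,1)$. So from time 2 on, while arm 1 is unplayed, BTS selects it with probability at least $1/(1+\kappa)$ at each step.

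Let $s=\lfloor N/2\rfloor\ge N/3$. The probability that arm 1 is first played by time $s+1$, and returns $1$ on that pull, is at least
$$\frac12\Big(1-\Big(1-\frac1{1+\kappa}\Big)^s\Big)\alpha\ge\frac{s\alpha}{4(1+\kappa)}\ge\frac\alpha{36H}.$$

Condition on the history up to such a pull. At least $B/2-1$ units of budget remain. The posterior of arm 1 is ${\rm Beta}(1+\alpha,1-\alpha)$, which stochastically dominates the uniform distribution.

Continue BTS for $r=\lfloor B/16\rfloor$ steps, ignoring the budget, and let $X$ count the pulls of arm 2 among them. By probability matching, each step plays arm 2 with probability $\mathbb P(\mu_1<\mu_2/c)\le1/c$. Hence $\mathbb EX\le r/c$, and these steps have expected reward at least $r/2-r/c$.

All $r$ steps are affordable unless $cX>B/4$, which has probability at most $1/4$ by Markov's inequality. The expected reward actually collected is therefore at least
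$$r/2-r/c-r/4\ge r/8\ge B/256.$$
We conclude that $V(\pi^{\rm BTS})\ge\alpha B/(9216H)$. Since $\alpha B/H=\eta B/(NH^3)$, both bounds of the theorem follow. ∎
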